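# The Exact Cost of Learning Item and User Fairness in Multi-Sided Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that guarantees its items and users a share of their fair outcomes must learn what those outcomes are. For $N$ items, $M$ user types and $T$ rounds, Chen, Liang, Golrezaei and Bouneffouf bound the resulting revenue and fairness regrets by $\tilde O(MN^{1/3}T^{-1/3})$. We determine the optimal regret on almost every instance, including its leading constant. Our algorithm has both regrets at most $C(\theta)T^{-1/3}+O(T^{-1/2})$, where $C(\theta)$ is the value of an explicit convex program. No algorithm achieves a smaller constant on a set of instances of positive measure. We characterize when $C(\theta)=0$. Under maxmin fairness, $C(\theta)=O((M\log M)^{1/3})$ regardless of $N$, and this order is attained. For the remaining instances we give an improved bound that holds at every horizon and is worst-case optimal up to a logarithm.

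## 1. Introduction

A recommendation affects the platform's revenue, the seller's exposure and the customer's satisfaction. Chen et al. (2023) balance these interests with a linear program, Problem (FAIR). It maximizes revenue while giving each item and each user type a prescribed fraction of what it would receive under a solution that is fair for its own side.

When demand is unknown, so are these entitlements. The algorithm FORM of Chen et al. relaxes the estimated constraints and explores all items uniformly. Their main theorem bounds its time-averaged revenue and fairness regrets by $\tilde O(MN^{1/3}T^{-1/3})$, for each fixed instance and large $T$. They give no lower bound, and we know of no later improvement for this problem.

This leaves two questions: (1) *How much must a given platform lose because it has to learn what is fair?* (2) *Which algorithm loses no more than that?* We make three contributions.

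1. **An instance-optimal algorithm.** On every regular instance, our algorithm FORD has both regrets at most $C(\theta)T^{-1/3}+O(T^{-1/2})$, with no logarithmic factor (Theorem 1). The constant cannot be lowered (Theorem 2). The same holds for any weighting of the two regrets. Almost every feasible instance is regular under all the fairness notions listed by Chen et al. (Proposition 1).

2. **Faster rates.** Both regrets are $O(T^{-1/2})$ when no binding constraint is sensitive to an item–user pair that the optimal policy never displays. Otherwise the joint rate $T^{-1/3}$ is unavoidable, but either regret alone can still be made $O(T^{-1/2})$ (Corollary 1). The factor $MN^{1/3}$ becomes $\tilde O((M+N)^{1/3})$ for any fixed user-fairness level below one (Proposition 2), and $O((M\log M)^{1/3})$ under maxmin fairness (Proposition 3).

3. **A better bound on all instances.** Under the assumption of Chen et al. alone, both regrets can be made $O((N\log T/(p_{\min}T))^{1/3})$, where $p_{\min}$ is the smallest arrival probability. For equally likely types this is $\tilde O((MN/T)^{1/3})$, and we prove a matching lower bound (Theorem 3).

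### 1.1. Related Works

**Constrained bandits.** Baudry et al. (2024) and Ben Yahmed et al. (2026) study revenue guarantees with known thresholds, and Ben Yahmed (2026) allows general observed costs. In these models, playing a policy reveals whether it is feasible, and rates $\tilde O(T^{-1/2})$ follow. That property fails for Problem (FAIR). From this literature we borrow the use of a stable nondegenerate optimal basis, and the idea of loosening or tightening constraints to favor one of the two regrets.

**Unknown fairness thresholds.** Manupriya et al. (2025) promise each agent a fraction of its best mean reward in a multi-agent bandit. They obtain time-averaged welfare and fairness regrets $\tilde O(T^{-1/2})$ and $\tilde O(T^{-1/4})$. In online fair division, Procaccia et al. (2024) and Schiffer and Zhang (2025) construct instances that force the rate $T^{-1/3}$, up to logarithms, when violations are forbidden. The underlying obstacle is that information comes only from costly actions, which is familiar from partial monitoring (Bartók et al. 2014). These works do not identify instance-optimal constants.

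**Sequential estimation and design.** Our lower bound adapts the Bayesian method for estimation with costly observations (Wald 1951, Bickel and Yahav 1968). Its almost-everywhere form is modeled on Le Cam's (1953) theorem on superefficiency. Choosing a design from a Gaussian limit experiment is also an established idea; see Higbee (2026) for its use in policy choice. In our setting, the experiment is itself charged for every fairness violation that it causes.

## 2. Preliminaries

We write $\Delta_N^M$ for the nonnegative $N\times M$ matrices with unit column sums, $v^+=\max\{v,0\}$, and $\mathbf 1$ for an all-ones vector. A maximum over an empty set is zero.

### 2.1. The Fair Recommendation Problem

We use the model of Chen et al. There are $N\ge2$ items and $M$ user types. In each round, independently, a user of type $j$ arrives with probability $p_j>0$. If shown item $i$, the user buys it with probability $y_{ij}\in(0,1)$, yielding a known revenue $r_i\in(0,1]$.

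An *instance* is $\theta=(p,y)$, and $\Theta$ is the set of instances, with distance
$$d(\theta,\theta')=\|p-p'\|_1+\|y-y'\|_\infty .$$
For a *pair* $e=(i,j)$ we write $p_e=p_j$.

A *policy* $x\in\Delta_N^M$ shows item $i$ to type $j$ with probability $x_{ij}$. Its revenue, item outcomes and user outcomes are
$$\mathrm{REV}(x,\theta)=\sum_{i,j}r_ip_jy_{ij}x_{ij},\qquad O^I_i(x,\theta)=\sum_jL_{ij}(\theta)x_{ij},\qquad O^U_j(x,\theta)=\sum_iU_{ij}(\theta)x_{ij}.$$
The functions $L,U\ge0$ are known. We choose units so that $L_{ij}\le p_j$ and $U_{ij}\le1$ at the true instance.

Let $f^I(\theta)$ be the item-fair solution, which maximizes a given social welfare function of the item outcomes. For fairness parameters $\delta^I,\delta^U\in[0,1]$, the *thresholds* are
$$b^I_i(\theta)=\delta^I O_i^I(f^I(\theta),\theta),\qquad b^U_j(\theta)=\delta^U\max_iU_{ij}(\theta).$$
We index the $N+M$ stakeholders by $k$ and write $c_k(x,\theta)=O_k(x,\theta)-b_k(\theta)$ for the slack of stakeholder $k$. The benchmark $x^\star$ solves
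$$\max_{x\in\Delta_N^M}\ \mathrm{REV}(x,\theta)\quad\text{s.t.}\quad c_k(x,\theta)\ge0\ \text{ for all }k. \tag{FAIR}$$
The true instance is always assumed feasible.

### 2.2. Regular Instances and Hidden Pairs

A constraint whose threshold vanishes on a neighborhood of $\theta$ holds automatically there. We discard such constraints in the next definition.

**Definition 1 (Regular instance).** An instance $\theta$ is *regular* if:

1. $L$, $U$ and $b$ are twice continuously differentiable near $\theta$;
2. Problem (FAIR) has a unique optimum $x^\star$, and the constraints active at $x^\star$, including those defining $\Delta_N^M$, are linearly independent.

At a regular instance, let $\mathcal K$ be the set of binding fairness constraints and $\mathcal S$ the support of $x^\star$. The pairs outside $\mathcal S$ form the set $\mathcal H$ of *hidden pairs*.

**Lemma 1 (Local structure).** Every regular instance is the center of a compact ball $\mathcal N$ of regular instances that share the sets $\mathcal S,\mathcal H,\mathcal K$ and have the following properties.

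(a) For $\theta\in\mathcal N$, $w\in\mathbb R^{\mathcal H}$ and $v\in\mathbb R^{\mathcal K}$, exactly one matrix $X=X(\theta,w,v)$ with unit column sums satisfies $p_eX_e=w_e$ on $\mathcal H$ and $c_k(X,\theta)=v_k$ on $\mathcal K$. The map $X$ is $C^2$.

(b) There are $C^2$ functions $g_e>0$ and $\lambda_k>0$ on $\mathcal N$ such that, for every policy $x$,
$$\mathrm{REV}(x^\star,\theta)-\mathrm{REV}(x,\theta)=\sum_{e\in\mathcal H}g_e(\theta)\,p_ex_e+\sum_{k\in\mathcal K}\lambda_k(\theta)\,c_k(x,\theta).\tag{1}$$

(c) There is $\kappa>0$ such that the following holds whenever $\theta,\theta'\in\mathcal N$, $w\ge0$ and $\|w\|_\infty,\|v\|_\infty\le\kappa$. The matrix $x=X(\theta',w,v)$ is a policy, $x_e\ge\kappa$ on $\mathcal S$, and $c_k(x,\theta)\ge0$ for $k\notin\mathcal K$.

The $g_e$ are reduced costs and the $\lambda_k$ are shadow prices.

We call the model *standard* if:

- $L_{ij}=p_jh_i(y_{ij})$, where $h_i(y)=\alpha_i+\beta_iy$ with $\alpha_i,\beta_i\ge0$ and $0<\alpha_i+\beta_i\le1$;
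- $U_{ij}=u_{ij}(y_{ij})$, where $u_{ij}$ is positive and $C^2$ with $u'_{ij}>0$;
- the item-fair outcomes are semialgebraic functions of $\theta$.

This covers visibility, market share, revenue and their mixtures, as well as the logit, probit and exponential-valuation utilities. With lexicographic tie-breaking, the Tarski–Seidenberg theorem gives the last condition for maxmin, Kalai–Smorodinsky, Hooker–Williams, Nash (written as a product) and demographic parity. These are the examples of Chen et al.

**Proposition 1 (Regularity is generic).** In a standard model, for Lebesgue-almost every $(\theta,\delta^I,\delta^U)$, either Problem (FAIR) is infeasible or $\theta$ is regular.

Appendix A proves Lemma 1 and Proposition 1.

## 3. Instance-Optimal Fair Online Recommendation

### 3.1. Online Setting and Goals

The platform knows $T$ but not $\theta$. In round $t$ it chooses a policy $x_t$ from past observations. It then observes the user's type, displays an item drawn according to $x_t$, and observes the purchase decision. The two regrets are those of Chen et al.:
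$$\mathcal R(T)=\frac1T\sum_{t=1}^T\big(\mathrm{REV}(x^\star,\theta)-\mathrm{REV}(x_t,\theta)\big),\qquad \mathcal R_F(T)=\max_k\frac1T\sum_{t=1}^T\big(-c_k(x_t,\theta)\big)^+ .$$
Revenue regret is signed, whereas a fairness violation is never offset by a surplus in another round. For a weight $\omega>0$, put
$$\mathcal L_\omega(T,\theta)=\max\big\{\mathbb E\mathcal R(T)/\omega,\ \mathbb E\mathcal R_F(T)\big\}.$$
The theorem of Chen et al. is a bound on $\mathcal L_1$.

### 3.2. The Challenge of Hidden Pairs

A platform that plays close to $x^\star$ learns $p$ and $y_{\mathcal S}$ at rate $t^{-1/2}$, but learns little about $y_{\mathcal H}$. Yet a binding constraint can depend on a hidden pair. For example, a user's threshold is set by her favorite item even when that item is too unprofitable to show. At a regular instance we record this dependence in
$$D_{ke}(\theta)=\frac{\partial c_k(x,\theta)}{\partial y_e}\Big|_{x=x^\star}\quad(k\in\mathcal K,\ e\in\mathcal H),\qquad \sigma_e=\sqrt{y_e(1-y_e)} .$$

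The platform has two decisions to make. It displays each hidden pair $e$ about $n_eT^{2/3}$ times, and it aims for an estimated slack $s_kT^{-1/3}$ in each binding constraint. Identity (1) prices both decisions, and the error in the estimated slacks is approximately Gaussian. This motivates the following definition.

**Definition 2 (Learning constant).** A *plan* is a pair $(n,s)\in(0,\infty)^{\mathcal H}\times\mathbb R^{\mathcal K}$. With independent standard normal variables $\xi_e$, let
$$\Phi_\theta(n,s)=g\cdot n+\lambda\cdot s,\qquad \Psi_\theta(n,s)=\mathbb E\max_{k\in\mathcal K}\Big(\sum_{e\in\mathcal H}\frac{D_{ke}\sigma_e\xi_e}{\sqrt{n_e}}-s_k\Big)^+ .$$
The *learning constant* is
$$C_\omega(\theta)=\inf_{(n,s)}\ \max\big\{\Phi_\theta(n,s)/\omega,\ \Psi_\theta(n,s)\big\},\tag{2}$$
and we write $C(\theta)=C_1(\theta)$.

Program (2) is convex (Lemma 2).

### 3.3. Algorithm Description

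**Algorithm 1: Fair Online Recommendation by Design (FORD).**

1. **Pilot.** Show uniformly random items for $T_1=\lceil T^{1/2}\rceil$ rounds, and let $\hat\theta$ be the empirical instance. Test whether $\hat\theta\in\Theta$ and every instance within distance $T^{-1/5}$ of $\hat\theta$ is regular. If not, run Algorithm 2 for the remaining rounds.

2. **Plan.** Compute $\mathcal H$ and $\mathcal K$ at $\hat\theta$. Choose a plan $(n,s)$ whose value in (2) at $\hat\theta$ is within $T^{-1/6}$ of the infimum. Set quotas $m_e=\lceil n_eT^{2/3}+T^{1/2}\rceil$ for $e\in\mathcal H$.

3. **Probe.** For $T_2=\lceil T^{3/4}\rceil$ rounds, play $x_t=X(\hat\theta,w_t,0)$. Here $w_{t,e}=2m_e/T_2$ until $e$ has been displayed $m_e$ times in this stage, and $w_{t,e}=0$ afterwards.

4. **Serve.** In each remaining round, form $\hat\theta_t$ from all past arrivals and from the purchase decisions observed since the pilot. Play $x_t=X(\hat\theta_t,0,T^{-1/3}s)$.

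If a prescribed matrix is undefined or is not a policy, the uniform policy is used.

**Why the probes are spread out.** Showing the hidden pairs back to back could cause a total violation of order $T^{2/3}$, which would change the leading constant. Step 3 shows them at a vanishing rate and rebalances the other displays, so that every estimated binding constraint stays tight.

Algorithm 2 handles irregular instances. It uses the constraint relaxation of FORM, with a data-driven stopping time.

**Algorithm 2: Explore, then relax.** The input is $B\ge1$. Let $\ell=\log(4MNT^2)$.

1. Show uniformly random items until the first round $\tau$ with $4B\sqrt{\ell/\underline m_\tau}\le\tau/T$, where $\underline m_t$ is the smallest display count of any pair after round $t$.

2. Let $\hat\theta$ be the empirical instance, moved by at most $1/T$ so that it lies in $\Theta$. For the remaining rounds, play a policy that maximizes $\mathrm{REV}(x,\hat\theta)$ subject to $c_k(x,\hat\theta)\ge-\tau/T$ for all $k$. If there is none, play uniformly.

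**Remark 1 (Computation).** Apart from its test, FORD solves one linear program, one convex program, and one linear system per round. We do not claim an efficient implementation of the test for a general welfare function. The test only serves to protect irregular instances: Theorem 1 holds with the same proof if one merely checks that $\hat\theta$ is regular.

### 3.4. Theoretical Analysis

**Theorem 1 (Performance of FORD).** For every regular instance $\theta$ and every $\omega>0$,
$$\mathbb E\mathcal R(T)\le\omega\,C_\omega(\theta)T^{-1/3}+O(T^{-1/2}),\qquad \mathbb E\mathcal R_F(T)\le C_\omega(\theta)T^{-1/3}+O(T^{-1/2}).$$
The implied constants depend on $\omega$ and on the instance, and are locally uniform in $\theta$. Moreover, $C_\omega(\theta)=0$ if and only if $D(\theta)=0$.

**Theorem 2 (The constant is optimal).** Fix $\omega>0$ and any algorithm, which may be randomized and may depend on $T$.

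(a) For every regular $\theta$ and every neighborhood $\mathcal V$ of $\theta$ consisting of regular instances,
$$\liminf_{T\to\infty}\ T^{1/3}\sup_{\theta'\in\mathcal V}\mathcal L_\omega(T,\theta')\ge C_\omega(\theta).$$

(b) For almost every regular $\theta$,
$$\limsup_{T\to\infty}\ T^{1/3}\mathcal L_\omega(T,\theta)\ge C_\omega(\theta).$$

As $\omega$ varies, the two theorems give the exact trade-off between the regrets at scale $T^{-1/3}$. Their proofs are in Appendices B and C.

To treat all instances we use the following condition.

**Assumption 1.** There is $B\ge1$ such that $|c_k(x,\theta')-c_k(x,\theta)|\le B\,d(\theta,\theta')$ for all $k$, all policies $x$, and all $\theta'$ with $d(\theta,\theta')\le1/B$.

Chen et al. assume that $U$ and $f^I$ are locally Lipschitz at $\theta$, and their proof uses the same property of $L$. These conditions imply Assumption 1, and so does regularity.

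**Theorem 3 (All instances and all horizons).**

(a) Under Assumption 1, Algorithm 2 satisfies, for every $T$,
$$\mathcal L_1(T,\theta)\le14\Big(\frac{B^2N\log(4MNT^2)}{p_{\min}T}\Big)^{1/3}.$$
On an irregular instance satisfying Assumption 1, FORD obeys the same bound with $15$ in place of $14$ for large $T$.

(b) For all $M,N,T$ and every algorithm, some feasible standard instance with $p_j=1/M$ and $B=2$ has
$$\mathcal L_1(T,\theta)\ge\tfrac1{24}\min\{1,(MN/T)^{1/3}\}.$$

**Remark 2 (Comparison with FORM).** The proof of Chen et al. requires $\log T$ to exceed both their Lipschitz constant and $1/p_{\min}$, and hence requires $T>e^M$. Their revenue and fairness bounds suppress factors $\log^{3/2}T$ and $\log^{5/2}T$. If $B$ is unknown, we can likewise give Algorithm 2 the input $\log T$. Once $\log T\ge\max\{B,1/p_{\min}\}$ and $T\ge N$, part (a) gives $O(N^{1/3}T^{-1/3}\log^{4/3}T)$. This is smaller than both of their bounds by at least a factor of order $M$.

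On regular instances, the two dimensions enter the constant only through their sum.

**Proposition 2 (Size of the constant).** If $\theta$ is regular, $B$ is as in Assumption 1, and $\delta^U<1$, then
$$C(\theta)\le2\Big(\frac{B^2(M+N)\log(M+N+1)}{1-\delta^U}\Big)^{1/3}.$$

Appendix D proves Theorem 3, and Appendix E proves Proposition 2.

### 3.5. Extensions

**Giving priority to one regret.** Other plans in Step 2 improve the exponent of either regret on every regular instance (Appendix B.3).

**Corollary 1.** Each of the following is achieved on all regular instances by FORD with a suitable rule in Step 2:

- $\mathbb E\mathcal R(T)\le O(T^{-1/2})$ and $\mathbb E\mathcal R_F(T)=O(T^{-1/3})$;
- $\mathbb E\mathcal R_F(T)=O(T^{-1/2})$ and $\mathbb E\mathcal R(T)\le O((\log T/T)^{1/3})$.

**Periodic arrivals with unknown period.** Chen et al. also consider independent arrivals whose distributions repeat with period $Q$, with $p$ defined as their time average. They leave the case of unknown $Q$ open. Algorithm 2 does not use $Q$, and its bound in Theorem 3(a) holds in this model for all large $T$ (Appendix D.3).

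## 4. Case Study on Maxmin Fairness

Consider a standard model with maxmin item fairness, and let $z(\theta)=\max_x\min_iO^I_i(x,\theta)$.

**Proposition 3.** At every regular instance, with $B_U=\max\{1,\max_{i,j}u'_{ij}(y_{ij})\}$,
$$C(\theta)\le2\big(B_U^2\,M\log(M+2)\big)^{1/3}.$$
Furthermore, $C(\theta)=0$ exactly when both of the following hold:

- $x^\star$ shows each binding user type its favorite item with positive probability;
- either no item constraint binds, or $\partial z/\partial y_e=0$ for every hidden pair $e$.

The bound does not involve the number of items, the arrival probabilities, the fairness parameters or the shadow prices. The proof is in Appendix E.

In both examples below, $N=3$, $U=y$, $\delta^I=\delta^U=1/2$, and items care about visibility. Thus $z=1/3$ and each item threshold is $1/6$.

**Example 1 (The order $(M\log M)^{1/3}$ is attained).** Let $M\ge3$ and $r=(1,\frac25,\frac1{15})$. Each type $j<M$ has $p_j=\frac{2}{3(M-1)}$ and $y_{:,j}=(\frac14,\frac12,\frac34)$. Type $M$ has $p_M=\frac13$ and $y_{:,M}=(0.01,0.02,0.9)$.

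The optimal policy splits each type $j<M$ equally between items 1 and 2, and shows item 3 to type $M$. The instance is regular, and exactly the user constraints $j<M$ bind. For these types, $g_{3j}=1/10$ and $\lambda_j=p_j/5$, and the only nonzero entry in row $j$ of $D$ is $D_{j,(3,j)}=-1/2$.

By convexity and symmetry, it suffices to consider plans with common values $n_{3j}=n$ and $s_j=s$. Then
$$\Phi_\theta\ge\frac{(M-1)n}{10}+\frac{2s}{15},\qquad \Psi_\theta\ge\frac{\mu}{\sqrt n}-s,\qquad\text{where } \mu=\frac{\sqrt3}{8}\,\mathbb E\max_{j<M}\xi_j\asymp\sqrt{\log M}.$$
Hence $\Phi_\theta+\frac2{15}\Psi_\theta\ge\frac{(M-1)n}{10}+\frac{2\mu}{15\sqrt n}$. Minimizing over $n$ gives $C(\theta)=\Omega((M\log M)^{1/3})$.

**Example 2 (Fast rates with binding constraints on both sides).** Use the same data with $M=2$, but raise $r_3$ to $0.24$. The optimum shows type 1 the mixture $(\frac58,\frac14,\frac18)$ and shows type 2 item 3. The instance is regular, and the constraints of item 2 and type 1 bind. Type 1 now sees its favorite item. Both regrets are therefore $O(T^{-1/2})$ throughout a neighborhood of this instance.

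## 5. Conclusion and Future Directions

On almost every instance, the cost of learning multi-sided fairness at scale $T^{-1/3}$ is the value of a convex design problem over the hidden pairs, and FORD attains it. We have not determined the optimal lower-order term, the exact rate at irregular instances, or the logarithmic factor in the worst case. An analogue of (2) for assortment recommendation also remains open.

# Appendices

## A. Proofs for Section 2

### A.1. Proof of Lemma 1

The unique optimum is a vertex, and its active constraints are linearly independent. They therefore form an invertible square system. This system stays invertible near the given instance and has $C^2$ coefficients, which proves (a).

It follows that $(w,v)$ are affine coordinates on the matrices with unit column sums. Revenue is affine in these coordinates, so (1) holds with $X(\theta,0,0)$ in place of $x^\star$, for some $C^2$ coefficients $g,\lambda$.

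At the given instance, every sufficiently small $(w,v)\ge0$ is feasible. Uniqueness of the optimum then forces $g>0$ and $\lambda>0$. By continuity, these strict inequalities persist on a small ball. So do the positivity of $X$ on $\mathcal S$ and the positive slack of the retained constraints outside $\mathcal K$, also for small $(w,v)$. This proves (c). It also shows that $X(\theta,0,0)$ is the unique optimum throughout the ball, which proves (b) and regularity.

Finally, no constraint in $\mathcal K$ is discarded nearby, because its threshold is positive. Indeed, an active constraint with zero threshold has zero coefficients on $\mathcal S$, so it would be a combination of the constraints $x_e=0$, $e\in\mathcal H$. ∎

### A.2. Proof of Proposition 1

We may assume $\delta^I,\delta^U>0$. Write $o_i(\theta)=O_i^I(f^I(\theta),\theta)$ and $U_j^\star=\max_iU_{ij}$.

**Smoothness.** A semialgebraic function is $C^2$ outside a closed null set, and the boundary of its zero set is null. Ties in $\max_iU_{ij}$ also form a null set. So at almost every $\theta$, the first condition of Definition 1 holds and every retained threshold is positive. We restrict attention to such $\theta$.

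**Linear independence.** Suppose a feasible $x$, with support $\mathcal S$ and binding set $\mathcal K$, has dependent active constraints. Then the system
$$\nu_j+\mu_ih_i(y_{ij})+\chi_ju_{ij}(y_{ij})=0\qquad\text{for }(i,j)\in\mathcal S$$
has a nonzero solution $(\nu,\mu,\chi)$ with $\mu$ and $\chi$ supported on $\mathcal K$. The system depends only on $(y,\mathcal S,\mathcal K)$, so we fix one such solution independently of $(p,\delta^I,\delta^U)$.

We have $(\nu,\chi)\ne0$. Otherwise $\mu=0$ as well, since each binding item appears in $\mathcal S$ and $h_i>0$. Multiplying the equations by $p_jx_{ij}$ and summing gives
$$\sum_jp_j\nu_j+\delta^I\sum_i\mu_io_i(\theta)+\delta^U\sum_jp_j\chi_jU_j^\star=0 .$$
For almost every $p$, the first or the third sum is nonzero. The equation then confines $(\delta^I,\delta^U)$ to a null set. There are finitely many choices of $(\mathcal S,\mathcal K)$, so Fubini's theorem excludes dependence almost everywhere.

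**Uniqueness.** Take an optimal vertex with independent active constraints, so that $|\mathcal S|=M+|\mathcal K|$. As in A.1, identity (1) holds with $g,\lambda\ge0$. If all these coefficients are positive, the optimum is unique.

Otherwise, let $\mathcal S'=\mathcal S\cup\{e:g_e=0\}$ and $\mathcal K'=\{k:\lambda_k>0\}$. Then $|\mathcal S'|>M+|\mathcal K'|$. Comparing coefficients in (1), with multipliers outside $\mathcal K'$ set to zero, gives numbers $\nu_j$ such that
$$r_iy_{ij}+\lambda^I_ih_i(y_{ij})+(\lambda^U_j/p_j)\,u_{ij}(y_{ij})=\nu_j\qquad\text{for }(i,j)\in\mathcal S'.$$
The left side has a positive derivative in $y_{ij}$. By the implicit function theorem, $y_{\mathcal S'}$ is a $C^1$ function of the $M+|\mathcal K'|$ parameters $\nu_j$, $\lambda_i^I$ and $\lambda^U_j/p_j$. The image of this function is a null subset of $\mathbb R^{\mathcal S'}$. A finite union over $(\mathcal S',\mathcal K')$ completes the proof. ∎

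## B. Proof of Theorem 1

### B.1. Definitions and Lemmas

Fix a ball $\mathcal N$ from Lemma 1. The functions $g,\lambda,D,\sigma$ are Lipschitz on $\mathcal N$. Hence, for $\theta,\theta'\in\mathcal N$ at distance $h$,
$$|\Phi_\theta-\Phi_{\theta'}|(n,s)=O\big(h(\|n\|_\infty+\|s\|_\infty)\big),\qquad |\Psi_\theta-\Psi_{\theta'}|(n,s)=O\big(h\max_en_e^{-1/2}\big).\tag{3}$$

**Lemma 2 (The design program).**

(a) $\Psi_\theta$ is jointly convex, nonincreasing in each $n_e$, and 1-Lipschitz in $s$ for the sup norm. Also, $\Psi_\theta(n,s)\ge\max_k(-s_k)^+$.

(b) Plans whose value is within 1 of $C_\omega(\theta)$ are bounded uniformly over $\theta\in\mathcal N$. Moreover, $|C_\omega(\theta)-C_\omega(\theta')|=O(d(\theta,\theta')^{2/3})$ on $\mathcal N$.

(c) $C_\omega(\theta)=0$ if and only if $D(\theta)=0$.

*Proof.* (a) The function $(a,s)\mapsto\mathbb E\max_k(\sum_eD_{ke}\sigma_ea_e\xi_e-s_k)^+$ is convex and is even in each $a_e$. It is therefore nondecreasing in each $a_e\ge0$. Substituting the convex decreasing functions $a_e=n_e^{-1/2}$ gives convexity and monotonicity. The Lipschitz property is immediate, and the last claim is Jensen's inequality.

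(b) The plan $(\mathbf 1,0)$ bounds $C_\omega$ on $\mathcal N$. A plan of value at most $\gamma$ satisfies
$$s\ge-\gamma\mathbf 1,\qquad g\cdot n+\lambda\cdot s\le\omega\gamma .$$
Since $g$ and $\lambda$ are bounded away from zero, $\|n\|_\infty+\|s\|_\infty=O(\gamma)$.

Now take a nearly optimal plan $(n,s)$ for $\theta$, and use $(n+h^{2/3}\mathbf 1,s)$ for $\theta'$. By (a) and (3), the value rises by $O(h^{2/3})$. Exchanging the two instances gives the claim.

(c) If $D=0$, take $s=0$ and let $n\to0$. Conversely, if $C_\omega(\theta)=0$, the bound in (b) shows that a minimizing sequence has $(n,s)\to0$. If some $D_{ke}\ne0$, then $\Psi_\theta\to\infty$ along this sequence, a contradiction. ∎

We use two facts about the mean $\bar Y_m$ of $m$ independent Bernoulli$(y)$ variables. First, Doob's $L^2$ inequality for reverse martingales gives
$$\mathbb E\sup_{m\ge m_0}(\bar Y_m-y)^2\le1/m_0.\tag{4}$$

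Second, consider a sum of independent centered variables $Z_i$ with total variance one. Its Wasserstein-1 distance from the standard normal is at most $\sum_i\mathbb E|Z_i|^3$ (Goldstein 2010, Theorem 1.1). Hence $\bar Y_m$ can be coupled with a standard normal $\xi$ so that
$$\mathbb E\big|\bar Y_m-y-\sqrt{y(1-y)/m}\;\xi\big|\le1/m.\tag{5}$$

**The good event.** Let $\theta$ lie in the ball concentric with $\mathcal N$ of half its radius, and let $T$ be large. All constants below are uniform in $\theta$.

For each pair, draw in advance two independent sequences of purchase decisions. One is read during the pilot and the other afterwards. Let $\mathcal E$ be the event that both of the following hold.

- For all $m\in[T^{0.45},T]$, the mean of the first $m$ entries of each sequence, and each type frequency over the first $m$ rounds, is within $T^{-0.21}$ of its expectation.
- In every interval $I$ of rounds, each pair $e$ is displayed at least $\frac34\sum_{t\in I}p_ex_{t,e}-8\log T$ times.

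Then $\mathbb P(\mathcal E^c)=O(1/T)$. The first condition follows from Hoeffding's inequality. For the second, let $Z_t$ indicate a display of $e$, and apply Markov's inequality to the supermartingale
$$\exp\sum_t\big((1-\mathrm e^{-1/2})p_ex_{t,e}-Z_t/2\big).$$

Let $\mathcal E_1=\{d(\hat\theta,\theta)\le T^{-1/5}\}$, an event determined by the pilot. On $\mathcal E$, every pair has $\Omega(\sqrt T)$ pilot samples. So $\mathcal E\subseteq\mathcal E_1$ and, by (4),
$$\mathbb E\big[d(\hat\theta,\theta)^2\,\mathbb I_{\mathcal E}\big]=O(T^{-1/2}).\tag{6}$$
On $\mathcal E_1$, the test in Step 1 passes and FORD finds the correct sets $\mathcal H$ and $\mathcal K$.

**Lemma 3 (FORD realizes its plan).** Suppose Step 2 uses any rule, depending on the pilot, that gives $\|n\|_\infty+\|s\|_\infty\le\log T$ on $\mathcal E_1$. Then
$$\mathbb E\mathcal R(T)\le T^{-1/3}\,\mathbb E[\Phi_{\hat\theta}(n,s)\mathbb I_{\mathcal E}]+O(T^{-1/2}),\qquad \mathbb E\mathcal R_F(T)\le T^{-1/3}\,\mathbb E[\Psi_{\hat\theta}(n,s)\mathbb I_{\mathcal E}]+O(T^{-1/2}).$$

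*Proof.* The expectation of a bounded quantity changes by $O(1/T)$ when it is restricted to $\mathcal E$ or to $\mathcal E_1$. We use this freely.

**(1) The prescribed matrices are policies.** On $\mathcal E_1$ we have $\|w_t\|_\infty=O(T^{-1/12}\log T)$, so Lemma 1(c) applies throughout Step 3.

On $\mathcal E$, every quota is filled. Otherwise $w_{t,e}=2m_e/T_2$ for the whole stage, and $e$ would be displayed at least $\frac32m_ep_e/\hat p_e-8\log T>m_e$ times.

Each pair in $\mathcal S$ has probability at least $\kappa$ in Step 3. By induction over the rounds $t$ of Step 4, on $\mathcal E$ each such pair has $\Omega(t)$ post-pilot samples, $d(\hat\theta_t,\theta)\le T^{-1/5}$, and Lemma 1(c) applies to $x_t$.

Thus, on $\mathcal E$, no constraint outside $\mathcal K$ is violated after the pilot, and each hidden pair has exactly $m_e$ post-pilot samples.

**(2) Pilot and probe.** The pilot contributes $O(T^{-1/2})$ to each regret.

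In Step 3, $c_k(x_t,\hat\theta)=0$ for $k\in\mathcal K$, so $|c_k(x_t,\theta)|=O(d(\hat\theta,\theta))$. By (6), these slacks contribute $O(T_2T^{-1/4}/T)=O(T^{-1/2})$ to each regret.

Given a pilot in $\mathcal E_1$, the expectation of $\sum_tp_ex_{t,e}$ over Step 3 equals the expected number of displays of $e$, which is at most $m_e$. By (1), the hidden pairs add at most $T^{-1/3}g(\theta)\cdot n+O(T^{-1/2})$ to the conditional expected revenue regret.

**(3) Slacks in the serving stage.** On $\mathcal E_1$, let $\bar y_e$ be the mean of the first $m_e$ entries of the post-pilot sequence of $e$, and put
$$G_k=\sum_{e\in\mathcal H}D_{ke}(\theta)(\bar y_e-y_e).$$
Given the pilot, the $\bar y_e$ are independent and unbiased.

Let $d_t=d(\hat\theta_t,\theta)$. On $\mathcal E$, Lemma 1(a) gives $\|x_t-x^\star\|=O(d_t+T^{-1/3}\log T)$. Since $c_k(x_t,\hat\theta_t)=T^{-1/3}s_k$, Taylor's theorem yields
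$$c_k(x_t,\theta)=T^{-1/3}s_k-\nabla_\theta c_k(x^\star,\theta)\cdot(\hat\theta_t-\theta)+O\big(d_t^2+d_tT^{-1/3}\log T\big).$$
By (4), the mean squared errors on $\mathcal E$ are $O(1/t)$ for $p$ and $y_{\mathcal S}$. For $y_{\mathcal H}$ they are $O(T^{-1/2})$, because $m_e\ge\sqrt T$. Therefore, for $k\in\mathcal K$,
$$c_k(x_t,\theta)=T^{-1/3}s_k-G_k+\varepsilon_{t,k},\qquad \mathbb E\big[|\varepsilon_{t,k}|\,\mathbb I_{\mathcal E}\big]=O(t^{-1/2}).\tag{7}$$

**(4) Revenue regret.** Step 4 occupies a fraction $1-O(T^{-1/4})$ of the rounds, and $G_k$ has conditional mean zero. Substituting (7) into identity (1) and adding the pilot and probe costs gives
$$\mathbb E\mathcal R(T)\le T^{-1/3}\mathbb E[\Phi_\theta(n,s)\mathbb I_{\mathcal E}]+O(T^{-1/2}).$$
By (3), replacing $\theta$ by $\hat\theta$ costs $O(T^{-1/3-1/5}\log T)=O(T^{-1/2})$.

**(5) Fairness regret.** Let $n'_e=m_eT^{-2/3}$, so that $n'_e\ge\max\{n_e,T^{-1/6}\}$. Use (7), and then apply the coupling (5) to each hidden pair conditionally on the pilot. Since $1/m_e\le T^{-1/2}$,
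$$\begin{aligned}\mathbb E\mathcal R_F(T)&\le\mathbb E\Big[\max_{k\in\mathcal K}(G_k-T^{-1/3}s_k)^+\,\mathbb I_{\mathcal E_1}\Big]+O(T^{-1/2})\\&\le T^{-1/3}\mathbb E[\Psi_\theta(n',s)\mathbb I_{\mathcal E}]+O(T^{-1/2}).\end{aligned}$$
By (3) and (6), replacing $\theta$ by $\hat\theta$ costs $O(T^{-1/3}T^{-1/4}T^{1/12})=O(T^{-1/2})$. Finally, $\Psi_{\hat\theta}(n',s)\le\Psi_{\hat\theta}(n,s)$ by Lemma 2(a). ∎

### B.2. Completing the Proof

By Lemma 2(b), the plan chosen in Step 2 is bounded on $\mathcal E_1$, so Lemma 3 applies. Both $\Phi_{\hat\theta}/\omega$ and $\Psi_{\hat\theta}$ are at most $C_\omega(\hat\theta)+T^{-1/6}$ at this plan. Lemma 2(b), (6) and Jensen's inequality give
$$\mathbb E[C_\omega(\hat\theta)\mathbb I_{\mathcal E}]\le C_\omega(\theta)+O(T^{-1/6}).$$
Since $T^{-1/3}T^{-1/6}=T^{-1/2}$, both bounds follow. The last claim of the theorem is Lemma 2(c). ∎

### B.3. Proof of Corollary 1

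All quantities are evaluated at $\hat\theta$. If $\mathcal K$ is empty, keep the original rule, and Theorem 1 gives both claims.

For the first claim, take $n=\mathbf 1$ and $s=-(\|g\|_1/\|\lambda\|_1)\mathbf 1$. Then $\Phi=0$ and $\Psi=O(1)$.

For the second, take $n=(\log T)^{1/3}\mathbf 1$ and $s_k=\|D_{k,:}\|_2(\log T)^{1/3}$. Then $\Phi=O((\log T)^{1/3})$. The $k$th Gaussian in $\Psi$ has standard deviation at most $s_k/\sqrt{\log T}=O(1)$. For $Z\sim N(0,\sigma^2)$ and $s\ge0$ we have $\mathbb E(Z-s)^+\le\sigma\exp(-s^2/(2\sigma^2))$, so $\Psi=O(T^{-1/2})$.

Lemma 3 completes both cases. ∎

## C. Proof of Theorem 2

### C.1. Extracting a Plan from an Arbitrary Algorithm

**Lemma 4.** Let $\theta$ be regular, with $\mathcal H\ne\emptyset$ and ball $\mathcal N$. Let $\mathcal D\subseteq\mathcal N$ be a measurable set of instances that differ from $\theta$ only in $y_{\mathcal H}$. Suppose that $\theta$ is a Lebesgue density point of $\mathcal D$ in these coordinates. If an algorithm satisfies
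$$\sup_{\theta'\in\mathcal D}\mathcal L_\omega(T,\theta')\le\gamma T^{-1/3}$$
for infinitely many $T$, then $\gamma\ge C_\omega(\theta)$.

*Proof.* All limits are taken along these horizons. We use the normal approximation of the Beta law, which follows from Stirling's formula and Scheffé's lemma. If $Y\sim\mathrm{Beta}(a_1,a_2)$, $a_1+a_2\to\infty$ and $\mathbb EY\to y\in(0,1)$, then $\sqrt{a_1+a_2}\,(Y-\mathbb EY)$ converges in total variation to $N(0,y(1-y))$.

**(1) A prior.** Fix $a>0$ and put $m=T^{2/3}$. Draw the true instance $\theta'$ by taking, independently,
$$y'_e\sim\mathrm{Beta}\big(amy_e,\ am(1-y_e)\big)\qquad(e\in\mathcal H),$$
and keeping the other coordinates of $\theta$.

The vector $\sqrt m\,(y'_{\mathcal H}-y_{\mathcal H})$ converges in total variation to a nondegenerate Gaussian. After the same rescaling, the complement of $\mathcal D$ has vanishing Lebesgue measure in every fixed ball, because $\theta$ is a density point. Hence $\mathbb P(\theta'\in\mathcal D)\to1$.

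**(2) Rescaled regrets.** Let $\bar x=\frac1T\sum_tx_t$, and define
$$\nu_e=T^{1/3}p_e\bar x_e\quad(e\in\mathcal H),\qquad V_k=T^{1/3}c_k(\bar x,\theta')\quad(k\in\mathcal K).$$
Identity (1) and convexity of the positive part give, for $\theta'\in\mathcal D$,
$$\mathbb E\big[g(\theta')\cdot\nu+\lambda(\theta')\cdot V\ \big|\ \theta'\big]\le\omega\gamma,\qquad \mathbb E\big[\max_k(-V_k)^+\ \big|\ \theta'\big]\le\gamma.\tag{8}$$
Since $\nu\ge0$ and $g,\lambda$ are bounded away from zero,
$$\mathbb E\big[(\|\nu\|_1+\|V\|_1)\,\mathbb I\{\theta'\in\mathcal D\}\big]=O(1).\tag{9}$$
Thus $(\nu,V)$ is tight. On $\{\theta'\in\mathcal D\}$ we have $\bar x=X(\theta',T^{-1/3}\nu,T^{-1/3}V)$, so $\bar x\to x^\star(\theta)$ in probability.

Let $A_e$ be the number of displays of $e$. Given $\theta'$, the difference $A_e-m\nu_e$ is a sum of martingale differences with second moment at most $m\,\mathbb E[\nu_e\mid\theta']$. By (9), $A_e/m-\nu_e\to0$ in probability.

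**(3) The posterior.** Let $\mathcal F$ be generated by all observations and the algorithm's randomness. The likelihood factors over the pairs, even though sampling is adaptive. So given $\mathcal F$, the $y'_e$ are independent Beta variables whose parameters sum to $A_e+am$.

Let $\tilde\theta=\mathbb E[\theta'\mid\mathcal F]$. It converges to $\theta$ in $L^2$, because $\theta'$ does. Put
$$\xi_e=\sqrt{A_e+am}\;(\tilde y_e-y'_e)/\sigma_e .$$
The total variation distance between $N(0,I)$ and the conditional law of $\xi$ given $\mathcal F$ tends to zero in probability.

Define the $\mathcal F$-measurable margins $\hat s_k=T^{1/3}c_k(\bar x,\tilde\theta)$. The mean value theorem and the convergences established above give
$$-V_k=\sum_{e\in\mathcal H}\frac{D_{ke}(\theta)\sigma_e\xi_e}{\sqrt{\nu_e+a}}-\hat s_k+o_{\mathbb P}(1).\tag{10}$$
In particular, $\hat s$ is tight.

**(4) Passing to the limit.** Take a subsequence along which $(\nu,\hat s,\xi,V)$ converges in law, and use the same letters for the limit. In the limit, $\xi$ is standard normal and independent of $(\nu,\hat s)$, and (10) holds without the error term. By (9) and Fatou's lemma, the limits are integrable. Therefore
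$$\mathbb EV=\mathbb E\hat s,\qquad \phi:=\mathbb E\max_k(-V_k)^+=\mathbb E\,\Psi_\theta(\nu+a\mathbf 1,\hat s)\le\gamma,$$
where the inequality follows from (8) and Fatou's lemma.

Revenue regret is signed, so it needs one more step. Fix $\beta>\|\lambda(\theta)\|_1$. Before the limit, the event $\{\theta'\in\mathcal D,\ \|\lambda(\theta')\|_1\le\beta\}$ depends only on $\theta'$ and has probability tending to one. On this event,
$$g(\theta')\cdot\nu+\lambda(\theta')\cdot V+\beta\max_k(-V_k)^+\ge0 .$$
By (8), the expectation of this quantity over the event is at most $(\omega+\beta)\gamma$. Apply Fatou's lemma and let $\beta\downarrow\|\lambda\|_1$. With $g$ and $\lambda$ evaluated at $\theta$, we obtain
$$g\cdot\mathbb E\nu+\lambda\cdot\mathbb E\hat s-\|\lambda\|_1(\gamma-\phi)\le\omega\gamma.\tag{11}$$

**(5) The plan.** Set $n=\mathbb E\nu+a\mathbf 1$ and $s=\mathbb E\hat s-(\gamma-\phi)\mathbf 1$. By (11), $\Phi_\theta(n,s)\le\omega\gamma+a\|g\|_1$. By Lemma 2(a) and Jensen's inequality,
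$$\Psi_\theta(n,s)\le\Psi_\theta(n,\mathbb E\hat s)+\gamma-\phi\le\gamma .$$
Hence $C_\omega(\theta)\le\gamma+a\|g\|_1/\omega$. Letting $a\downarrow0$ proves the lemma. ∎

### C.2. Completing the Proof

Both claims are trivial where $C_\omega=0$, so we may assume $\mathcal H\ne\emptyset$.

For (a), apply Lemma 4 to the slice of $\mathcal V\cap\mathcal N$ through $\theta$, with any $\gamma$ larger than the limit inferior.

For (b), suppose the claim fails on a set of positive measure. The regular set is covered by countably many balls from Lemma 1. So there are one such ball, a rational $\gamma$ and an integer $T_0$ for which
$$\{\theta':\ C_\omega(\theta')>\gamma,\ \ \mathcal L_\omega(T,\theta')\le\gamma T^{-1/3}\text{ for all }T\ge T_0\}$$
has positive measure in that ball. By Fubini's theorem, some slice of this set in the $y_{\mathcal H}$ directions has positive measure. That slice contains one of its own density points $\theta$. Lemma 4, applied to the part of the slice near $\theta$, gives $\gamma\ge C_\omega(\theta)$. This is a contradiction. ∎

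## D. Proof of Theorem 3

### D.1. Upper Bound

Apply Hoeffding's inequality to each pair and sample size, and McDiarmid's inequality to $\|\hat p_t-p\|_1$. With probability at least $1-(2MNT+T)\exp(-\ell)\ge1-\frac{3}{4T}$, for all $t$ with $\underline m_t\ge1$,
$$\|\hat y_t-y\|_\infty\le\sqrt{\ell/(2\underline m_t)},\qquad\|\hat p_t-p\|_1\le\sqrt{M/t}+\sqrt{2\ell/t}.$$
Since $t\ge MN\underline m_t$ and $\ell\ge2$, these errors and the adjustment $1/T$ sum to at most $3.9\sqrt{\ell/\underline m_t}$. Writing $\eta=\tau/T$, the stopping rule therefore gives $d(\hat\theta,\theta)\le\eta/B$.

By Assumption 1, $x^\star$ is feasible for the relaxed program, and the committed policy violates each true constraint by at most $2\eta$. Revenue is 1-Lipschitz in $d$, so this policy also loses at most $2\eta$ in revenue. Including exploration, both regrets are at most $3\eta$.

It remains to bound $\tau$. Let $t_0=\lceil(32B^2\ell NT^2/p_{\min})^{1/3}\rceil$. If $t_0\ge T$, both regrets are trivially at most $3t_0/T$. Otherwise $t_0\ge32\ell N/p_{\min}$, and the Chernoff bound gives $\underline m_{t_0}\ge t_0p_{\min}/(2N)$ except with probability $MN\exp(-4\ell)\le\frac1{4T}$. On that event the stopping condition holds at $t_0$, so $\tau\le t_0$. In both cases,
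$$\mathcal L_1(T,\theta)\le\frac{3t_0+1}{T}\le14\Big(\frac{B^2N\ell}{p_{\min}T}\Big)^{1/3}.$$

For FORD, the pilot gives $d(\hat\theta,\theta)\le T^{-1/5}$ with probability $1-O(1/T)$ on any fixed instance. If $\theta$ is irregular, the test then fails and Algorithm 2 runs for the remaining $T-T_1$ rounds. The pilot adds $O(T^{-1/2})$, which gives the constant 15 for large $T$. ∎

### D.2. Lower Bound

Take visibility outcomes, $U=y$, $\delta^I=0$, $\delta^U=1$, $p_j=1/M$ and $r=(1,\frac14,\dots,\frac14)$. Every such instance is feasible and satisfies Assumption 1 with $B=2$. Suppose an algorithm has $\mathcal L_1\le\rho$ on all of them, where $0<\rho\le1/24$. Put $\epsilon=4\rho$.

In the base instance, $y_{1j}=\frac12$ and $y_{ij}=\frac12-\epsilon$ for $i\ge2$. Each display of an item $i\ge2$ loses at least $3/8$ in expected revenue. So some pair $e=(i,j)$ with $i\ge2$ has
$$\mathbb E_0\bar x_e\le\frac{8\rho}{3(N-1)}\le\frac{6\rho}{N}.$$
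Its expected number of displays is at most $6\rho T/(MN)$, and $\mathbb P_0(\bar x_e\ge\frac12)\le\frac14$.

In the alternative instance, raise $y_e$ to $\frac12+\epsilon$. Then $\mathcal R_F(T)\ge\epsilon(1-\bar x_e)$, so $\mathbb P_1(\bar x_e\ge\frac12)\ge\frac12$.

One display of $e$ contributes at most $18\epsilon^2$ to the relative entropy. Pinsker's inequality and the chain rule give
$$\frac18\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{6\rho T}{MN}\cdot18\epsilon^2=\frac{1728\,\rho^3T}{MN}.$$
Hence $\rho\ge\frac1{24}(MN/T)^{1/3}$. ∎

### D.3. Periodic Arrivals

The concentration inequalities in D.1 need only independence across rounds. Two estimates change.

First, $\hat p_t$ has $\ell_1$ bias at most $4Q/t$. The stopping condition forces $\tau\ge T^{2/3}$, so for large $T$ the bias at time $\tau$ is below $0.1\sqrt{\ell/\underline m_\tau}$. The total error therefore remains at most $4\sqrt{\ell/\underline m_\tau}$.

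Second, the expected display count of $(i,j)$ at time $t_0\ge T^{2/3}$ becomes $(1+o(1))t_0p_j/N$. The bound on $\underline m_{t_0}$ still fails with probability below $\frac1{4T}$ for large $T$. The rest of the proof is unchanged. ∎

## E. Proofs of Propositions 2 and 3

### E.1. A Bound on Reduced Costs

Set $\lambda_k=0$ outside $\mathcal K$ and $g_e=0$ on $\mathcal S$. Let $\Lambda=\sum_i\lambda_i^I$, and let $i_j$ be a favorite item of type $j$.

Apply (1) to the policy that always shows item $i$ to type $j$ and otherwise agrees with $x^\star$. It loses at most $p_j$ in revenue and lowers each item outcome by at most $p_j$. Therefore
$$g_{ij}\le1+\Lambda+\frac{\lambda^U_j}{p_j}\big(b^U_j-U_{ij}\big).\tag{12}$$

We also use that any $K$ centered Gaussian variables $Z_k$ with variances at most $v$ satisfy
$$\mathbb E\max_kZ_k^+\le\sqrt{2v\log(K+1)}.\tag{13}$$

Below we allow $n_e=0$ when column $e$ of $D$ vanishes. This does not change the infimum in (2).

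### E.2. Proof of Proposition 2

Taking $i=i_j$ in (12) and using $g_{ij}\ge0$ gives $(\lambda_j^U/p_j)(1-\delta^U)U_j^\star\le1+\Lambda$. Substituting this back into (12) yields
$$g_e\le\frac{1+\Lambda}{1-\delta^U}\qquad\text{for all }e.$$
Assumption 1 gives $\sum_e|D_{ke}|\le B$ for each $k$.

For $\tau>0$, choose
$$n_e=\frac{\tau(1-\delta^U)}{B(M+N)}\max_k|D_{ke}|,\qquad s=-\tau\mathbf 1 .$$
Then $\|n\|_1\le\tau(1-\delta^U)$, so $\Phi_\theta\le(1+\Lambda)\tau-\Lambda\tau=\tau$.

Each Gaussian in $\Psi_\theta$ has variance at most $B^2(M+N)/(4\tau(1-\delta^U))$. By (13),
$$\Psi_\theta\le\tau+\sqrt{\Gamma/(2\tau)},\qquad\text{where }\Gamma=\frac{B^2(M+N)\log(M+N+1)}{1-\delta^U}.$$
Taking $\tau=\Gamma^{1/3}$ proves the claim. ∎

### E.3. Proof of Proposition 3

In a standard model, $O_k(x^\star,\theta)$ does not involve the hidden pairs. Hence $D_{ke}=-\partial b_k/\partial y_e$.

**User rows.** For a binding type $j$, differentiability of $b_j^U$ and $u'_{ij}>0$ force the favorite $i_j$ to be unique. If $(i_j,j)$ is hidden, row $j$ of $D$ has exactly one nonzero entry, of magnitude at most $B_U$. Otherwise the row is zero.

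**Item rows.** Let $f=f^I(\theta)$. All $L_{ij}$ are positive, so $f$ gives every item exactly $z(\theta)$. Indeed, an item above the minimum could pass a little probability to all the others and raise the minimum. Thus all item rows of $D$ equal $-\delta^I\nabla_{y_{\mathcal H}}z$. Together with Lemma 2(c), these descriptions of the rows prove the characterization of $C(\theta)=0$.

The value $z$ is nondecreasing in $y_e$. Lowering $y_e$ by $h$ lowers $z$ by at most $p_ef_eh$, because $f$ remains available. Whenever an item constraint binds, we therefore have
$$0\le\partial z/\partial y_e\le p_ef_e .$$

**The plan.** For $\tau>0$ and $(i,j)\in\mathcal H$, take
$$n_{ij}=\tau p_jf_{ij}+\frac{\tau}{M}\,\mathbb I\{i=i_j\},\qquad s=-2\tau\mathbf 1 .$$
By (12), $g_{ij}\le1+\Lambda+\lambda_j^U/p_j$ for every pair, and $g_{i_jj}\le1+\Lambda$. Hence
$$\Phi_\theta\le2\tau(1+\Lambda)+\tau\sum_j\lambda_j^U-2\tau\Big(\Lambda+\sum_j\lambda_j^U\Big)\le2\tau .$$

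In $\Psi_\theta$, the item constraints share one Gaussian, of variance at most $\sum_ep_ef_e/(4\tau)\le1/(4\tau)$. Each user constraint has a Gaussian of variance at most $B_U^2M/(4\tau)$. There are at most $M+1$ distinct variables, so (13) gives
$$\Psi_\theta\le2\tau+\sqrt{\Gamma/(2\tau)},\qquad\text{where }\Gamma=B_U^2M\log(M+2).$$
Taking $\tau=\Gamma^{1/3}/2$ yields $C(\theta)\le2\Gamma^{1/3}$. ∎
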